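# Sample Complexity of Estimating Learnability under General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one tell how well the best model in a class performs from a sample too small to find that model? Positive answers are known for least squares and some other special problems, usually under assumptions on the data. We answer the question for every Lipschitz loss, with no assumption on the distribution beyond boundedness, when the models are $D\times D$ matrices of bounded spectral norm. This class covers Mahalanobis metrics, bilinear similarities and linear predictors with bounded weights. At a fixed small accuracy, learning takes $\Theta(D)$ examples. We show that estimating the optimal error takes $\Theta(D/\ln D)$ examples if the loss is convex and non-constant, and $\Theta(D)$ examples if it is not convex. Given a coarse bound on the second moments of the data, the requirement for convex losses falls to $O(D^{1-c})$, where $c>0$ depends on the accuracy. For non-convex losses it stays linear.

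## 1 Introduction

Before paying for a large labeled dataset, one would like to know whether the intended model class contains anything worth learning. The obvious test is to train a model and measure its error, but this needs the very data whose value is in question. The optimal error is a single number, and one may hope that it is cheaper to find than a model attaining it.

Kong and Valiant (2018) called this task *estimating learnability*. They showed that the best squared error of a linear predictor can be estimated, under moment conditions, from a number of examples sublinear in the dimension. They obtained a similar result for classification with Gaussian features and a logistic label model. Their estimators rely on an algebraic expression for the optimum, and they left more general losses and model classes as an open direction. For the hinge or logistic loss under an arbitrary distribution there is no such expression. Which losses allow the optimum to be estimated faster than it can be learned, and by how much?

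We settle this question, at every fixed small accuracy, for matrix predictors of bounded spectral norm. Learning in this class takes order $D$ examples for every non-constant Lipschitz loss (Lemma 1). For every *convex* loss and every distribution, we show that order $D/\ln D$ examples suffice to estimate the optimal error (Lemma 2), and that this order is necessary (Lemma 3). For every *non-convex* loss, order $D$ examples are necessary (Lemma 4). Thus convexity is exactly the condition under which estimating is cheaper than learning (Corollary 5).

The saving grows once the scale of the data is roughly known. Given an upper bound on the second moments, which unlabeled data can supply, $O(D^{1-c})$ examples suffice for every convex loss (Lemma 6). The exponent must approach one as the accuracy improves (Lemma 7).

Our estimator never holds a good predictor. We show that a constant number of Frank–Wolfe steps on the population error can be written as a formula of bounded degree, with coefficients that are smooth functions of a second-moment matrix. We then replace each ingredient of the formula by an independent, nearly unbiased estimate. The resulting matrices can be very noisy, but the final scalar concentrates.

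## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms of a matrix. For symmetric $Z$, let $\langle W,Z\rangle:=\operatorname{tr}(WZ)$ and $|Z|:=(Z^2)^{1/2}$. The class of predictors is
$$\mathcal W:=\{W\in\mathbb R^{D\times D}\;:\;W=W^{\mathsf T},\ \|W\|\le1\}.$$
An example is a pair $(Z,y)$, where $Z$ is symmetric with $\|Z\|_1\le1$ and $y\in\mathbb R$ is an offset. Fix a known 1-Lipschitz loss $\ell:\mathbb R\to\mathbb R$. For a distribution $\mathcal D$ over examples, define
$$\operatorname{err}(W,\mathcal D):=\mathbb E\big[\ell(y+\langle W,Z\rangle)-\ell(y)\big],\qquad \operatorname{opt}(\mathcal D):=\min_{W\in\mathcal W}\operatorname{err}(W,\mathcal D).$$
Subtracting $\ell(y)$ is only a normalization. When $\ell(y)$ is bounded, its mean can be estimated from a number of examples independent of $D$. Three familiar settings take this form.

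**Mahalanobis metrics.** The quadratic forms $M^{\mathsf T}M$ with $\|M\|\le1$ are the matrices $(I+W)/2$ with $W\in\mathcal W$. For difference vectors $u,u'$ in the unit ball, the triplet loss $\ell(y_0+\|Mu\|^2-\|Mu'\|^2)$ corresponds to $Z=(uu^{\mathsf T}-u'u'^{\mathsf T})/2$ and $y=y_0+\operatorname{tr}Z$. Losses on similar and dissimilar pairs correspond to $Z=\pm uu^{\mathsf T}/2$.

**Bilinear similarities.** Put $xx'^{\mathsf T}/2$ and its transpose in the off-diagonal blocks of $Z$. This gives the scores $x^{\mathsf T}Vx'$ with $\|V\|\le1$.

**Linear predictors.** Diagonal $Z$ gives linear prediction with features in the $\ell_1$ ball and weights in $[-1,1]^D$.

An algorithm is *$\epsilon$-accurate* on a family of distributions if, for each $\mathcal D$ in the family, its output on an i.i.d. sample $S_m$ of size $m$ is within $\epsilon$ of $\operatorname{opt}(\mathcal D)$ with probability at least $2/3$. Unless stated otherwise, the family consists of all distributions. Asymptotic notation refers to $D\to\infty$ with $\ell$ and $\epsilon\in(0,1)$ fixed.

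Finally, we call a matrix $T$ an *envelope* of $\mathcal D$ if $T\succeq\tau:=\mathbb E|Z|$. Note that $\operatorname{tr}\tau\le1$.

## 3 Estimating the Optimal Error from Samples

Our point of comparison is the cost of learning, which follows from standard arguments. Let $\operatorname{err}(W,S_m)$ denote the empirical error.

**Lemma 1.** *For every $\mathcal D$,*
$$\mathbb E\sup_{W\in\mathcal W}|\operatorname{err}(W,\mathcal D)-\operatorname{err}(W,S_m)|\le4\sqrt{D/m}.$$
*If $\ell$ is non-constant and $\epsilon$ is small enough, then returning a $W\in\mathcal W$ with $\operatorname{err}(W,\mathcal D)\le\operatorname{opt}(\mathcal D)+\epsilon$ with probability $2/3$ requires $m=\Omega(D)$. This holds even for distributions with envelope $I/D$.*

In particular, the minimum empirical error is $\epsilon$-accurate with $O(D/\epsilon^2)$ examples. Whether one can do better depends on the shape of the loss.

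### 3.1 Convex Loss Analysis

Our main result is the following.

**Lemma 2.** *For every $\epsilon$ there is a constant $C_\epsilon$ with the following property. For every convex 1-Lipschitz $\ell$, there is an estimator $\hat L$ using at most $C_\epsilon D/\ln D$ examples such that*
$$\sup_{\mathcal D}\ \mathbf P\big[\,|\hat L-\operatorname{opt}(\mathcal D)|>\epsilon\,\big]\to0\qquad\text{as }D\to\infty .$$

The lemma assumes no model for the labels and no bound on a condition number. Its proof also allows each example to carry its own convex 1-Lipschitz loss. The dependence on $D$ cannot be improved for any non-trivial loss.

**Lemma 3.** *If $\ell$ is non-constant and $\epsilon$ is small enough, then every $\epsilon$-accurate algorithm needs $m=\Omega(D/\ln D)$.*

### 3.2 Non-Convex Loss Analysis

Convexity plays no role in Lemma 1, so one might suspect that it is only a convenience in Lemma 2. In fact, any failure of convexity removes the saving.

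**Lemma 4.** *If $\ell$ is not convex and $\epsilon$ is small enough, then every $\epsilon$-accurate algorithm needs $m>D/20$ for large $D$. This holds even for distributions with envelope $2I/D$.*

Together these lemmas classify all Lipschitz losses.

**Corollary 5.** *Let $\ell$ be non-constant and 1-Lipschitz. There is $\epsilon_\ell>0$ such that, for every fixed $0<\epsilon<\epsilon_\ell$, the sample complexity of $\epsilon$-accurate estimation is*
$$\Theta(D/\ln D)\ \text{ if $\ell$ is convex},\qquad\Theta(D)\ \text{ otherwise}.$$

The hard examples in Lemmas 3 and 4 are multiples of $e_ie_i^{\mathsf T}-e_je_j^{\mathsf T}$. These matrices are diagonal and also arise from triplets. So the classification holds separately for linear prediction with offsets and for triplet-based metric learning with offsets.

## 4 Data with a Known Second-Moment Bound

The costly part of the estimator in Lemma 2 is finding out how much of the data lies in each direction. An envelope of bounded trace makes that step unnecessary.

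**Lemma 6.** *For every $\epsilon$ and $\kappa\ge1$ there is $c>0$ with the following property. Let $\ell$ be convex and 1-Lipschitz, and suppose that an envelope $T$ of $\mathcal D$ with $\operatorname{tr}T\le\kappa$ is given. Then $O(D^{1-c})$ examples suffice to estimate $\operatorname{opt}(\mathcal D)$ within $\epsilon$. The failure probability tends to zero uniformly over $T$ and $\mathcal D$.*

For nearly isotropic data one can take $T=\kappa I/D$. For general pair or triplet data, the label affects only the offset and the sign of $Z$, so $|Z|$ can be computed without it. By Fact 11 in the appendix, applied with $\delta=1/D$, a set of $O(D\ln D)$ unlabeled examples gives an envelope of trace at most 3 with probability tending to one. The number of *labels* needed for estimation is then polynomially smaller than the number needed for learning. The exponent, however, has to depend on the accuracy.

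**Lemma 7.** *Let $\ell$ be non-constant. For every $c>0$ there is $\epsilon>0$ such that every algorithm that is $\epsilon$-accurate on distributions with envelope $I/D$ needs $m>D^{1-c}$ for large $D$.*

## 5 Discussion and Conclusion

The closest earlier work is that of Kong and Valiant (2018), which approximates the least-squares optimum by a polynomial in the moments of the data and estimates each term without bias. Dicker (2014) and Verzelen and Gassiat (2018) study the related problem of estimating the explained variance in linear models. We share the plan of polynomial approximation followed by unbiased estimation. Our polynomial comes from an optimization algorithm, and this is what allows arbitrary convex losses. Our model class differs from the Euclidean one in those papers, so our results do not contain theirs.

For a linear loss, the optimum is a multiple of $\|\mathbb EZ\|_1$. With diagonal data this includes the total variation distance. Valiant and Valiant (2011, 2017) established the order $D/\ln D$ for that problem, and Jiao, Han and Weissman (2018) found the minimax rate. Lemma 3 is a reduction to the lower bound of Valiant and Valiant. With bilinear data one obtains the nuclear norm of a cross-covariance, for which Pospisil et al. (2024) analyze the plug-in estimator and propose a moment-based one. In these problems the target is an explicit function of one mean vector or matrix. Lemma 2 shows that the logarithmic saving survives when a nonlinear loss couples all the coordinates.

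Several of our tools have precedents. Using a pilot sample to separate heavy from light components is standard in functional estimation (Wu and Yang, 2016). Chen, Gao and Wang (2026) combine a pilot stage with polynomial estimation for the trace distance between quantum states. The ordered products in Lemma 10 are related to the increasing-cycle estimators of Kong and Valiant (2017). Estimating an optimum by simulating a few rounds of an iterative algorithm is familiar from sublinear graph algorithms (Parnas and Ron, 2007). The planted bipartition in Lemma 4 is the usual hard instance for maximum cut (Kapralov, Khanna and Sudan, 2015).

We have determined the dependence on $D$ but not on $\epsilon$. The constant $C_\epsilon$ from our proof is at least exponential in $1/\epsilon$, so the estimator is not a practical one. It remains open whether a polynomial dependence is possible for all convex losses, and what the best exponent in Lemma 6 is.

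## A Appendix: Proofs

### A.1 Proof of Lemma 1

For the upper bound we use the Frobenius-norm argument that Verma and Branson (2015) give for pair losses. Every $W\in\mathcal W$ has $\|W\|_F\le\sqrt D$. With independent random signs $\sigma_i$, symmetrization and contraction bound the expected supremum by
$$4\,\mathbb E\sup_{W\in\mathcal W}\Big|\Big\langle W,\frac1m\sum_i\sigma_iZ_i\Big\rangle\Big|\le4\sqrt D\;\mathbb E\Big\|\frac1m\sum_i\sigma_iZ_i\Big\|_F\le4\sqrt{D/m}.$$

**A reduction to the linear loss.** A non-constant Lipschitz function has a point $y_0$ where $a:=\ell'(y_0)$ exists and is nonzero. Given $\xi>0$, choose $\gamma\in(0,1]$ such that $|\ell(y_0+\gamma t)-\ell(y_0)-a\gamma t|\le\xi|a|\gamma$ for $|t|\le1$. If $\|Z\|_1\le1$ and $\mathcal D$ is the law of $(\gamma Z,y_0)$, then
$$\big|\operatorname{err}(W,\mathcal D)-a\gamma\langle W,\mathbb EZ\rangle\big|\le\xi|a|\gamma,\qquad\big|\operatorname{opt}(\mathcal D)+|a|\gamma\|\mathbb EZ\|_1\big|\le\xi|a|\gamma.\tag{1}$$

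For the lower bound take $\xi=1/10$. Let $\theta$ be uniform on $\{\pm1\}^D$, and let $Z=\theta_ie_ie_i^{\mathsf T}$ with $i$ uniform. By (1), the excess error of $W$ is at least
$$|a|\gamma\Big(\frac1D\sum_i\big(1+\operatorname{sign}(a)\,\theta_iW_{ii}\big)-\frac15\Big).$$
Each summand lies in $[0,2]$. If $m\le D/2$, at least $D/2$ indices are unseen. Given the sample and the returned $W$, their summands are independent with mean one. By Chebyshev's inequality, the excess error is at least $|a|\gamma/4$ with probability tending to one. ∎

### A.2 Proof of Lemma 2

**Proof overview.** We first approximate $\operatorname{opt}(\mathcal D)$ by a formula of constant size that involves certain filters $\chi_s$ of an envelope. We then estimate the formula, using a separate batch of examples for each ingredient. These two steps apply to any envelope $T$ with $\operatorname{tr}T\le\kappa$. The last step constructs an envelope whose filters can be estimated. Throughout, $\eta:=\epsilon/5$, and a *constant* is a number that depends only on $\epsilon$ and $\kappa$.

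**A formula for the optimum.** Lemma 8 below supplies a function $g$, a polynomial $p(t)=\sum_kp_kt^k$, and constants $s_0\le1\le C_0$. None of these depends on $D$ or $T$. Put
$$S:=C_0\sqrt D,\qquad\chi_s:=g(sT^{1/2}),\qquad\operatorname{sgn}_T(G):=\int_{s_0}^S\chi_s\;p(s^2\chi_sG\chi_s)\;\chi_s\,\frac{ds}s.\tag{2}$$
That lemma shows that, whenever $-T\preceq G\preceq T$,
$$\operatorname{sgn}_T(G)\in\mathcal W\qquad\text{and}\qquad\langle\operatorname{sgn}_T(G),G\rangle\ge\|G\|_1-\eta.\tag{3}$$

Let $\phi_y(t):=\ell(y+t)-\ell(y)$ and $q:=\lceil\eta^{-2}\rceil$. Let $\psi_y$ be the Bernstein polynomial of $\phi_y$ of degree $q$ on $[-1,1]$. That is, $\psi_y(t)$ is the expectation of $\phi_y$ at the average of $q$ independent signs with mean $t$. Its first two derivatives are $q/2$ and $q(q-1)/4$ times averages of the first and second differences of $\phi_y$ at spacing $2/q$. Hence on $[-1,1]$,
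$$|\psi_y-\phi_y|\le\eta,\qquad|\psi_y'|\le1,\qquad0\le\psi_y''\le q.$$
Since $|\phi_y|\le1$ there, the coefficients of $\psi_y$ are bounded by a constant.

The function $L(W):=\mathbb E\,\psi_y(\langle W,Z\rangle)$ is convex on $\mathcal W$. Its gradient $G(W):=\mathbb E[\psi_y'(\langle W,Z\rangle)Z]$ lies between $-\tau$ and $\tau$, and so between $-T$ and $T$. With $\alpha:=\eta/(2q)$, define
$$W_0:=0,\qquad W_{j+1}:=(1-\alpha)W_j-\alpha\operatorname{sgn}_T(G(W_j))\in\mathcal W.$$
We apply the usual analysis of inexact Frank–Wolfe steps (Jaggi, 2013). Let $W^*$ minimize $L$ on $\mathcal W$, and put $r_j:=L(W_j)-L(W^*)$. Since $-\|G\|_1\le\langle W^*,G\rangle$, Taylor's theorem, (3) and convexity give
$$r_{j+1}\le r_j+\alpha\big(\langle W^*-W_j,G(W_j)\rangle+\eta\big)+2q\alpha^2\le(1-\alpha)r_j+2\alpha\eta.$$
As $r_0\le1$, there is a constant $J$ with $r_J\le3\eta$. Therefore
$$|L(W_J)-\operatorname{opt}(\mathcal D)|\le4\eta.\tag{4}$$

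**The estimator.** A *batch* consists of $n$ fresh examples. Suppose that one batch yields a family of real matrices $(\hat\chi_s)_{s_0\le s\le S}$, intended to estimate $(\chi_s)$. We define random matrices $\hat W_j$, not necessarily symmetric, starting from $\hat W_0:=0$.

To form $\hat G_j$, take independent copies $\hat W_j^{(1)},\dots,\hat W_j^{(q)}$ of $\hat W_j$ and a new batch $(Z_i,y_i)_{i\le n}$. Write $\psi'_y(t)=\sum_rc_r(y)t^r$, and set
$$\hat G_j:=\frac1n\sum_{i=1}^na_iZ_i,\qquad a_i:=\sum_rc_r(y_i)\prod_{l=1}^r\langle\hat W_j^{(l)},Z_i\rangle.\tag{5}$$
Then set
$$\hat W_{j+1}:=(1-\alpha)\hat W_j-\alpha\sum_kp_k\int_{s_0}^S\hat\chi_s\,\underbrace{(s^2\hat\chi_s\hat G_j\hat\chi_s)\cdots(s^2\hat\chi_s\hat G_j\hat\chi_s)}_{k\text{ blocks}}\,\hat\chi_s\,\frac{ds}s.\tag{6}$$
Every occurrence of $\hat W_j$, $\hat G_j$ or $\hat\chi_s$ in (6) is an independent copy built from its own batches. A given occurrence uses the same batches for all $s$.

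Finally, let $\hat L:=\frac1n\sum_ia_i$ on one more batch. Here the $a_i$ are formed as in (5), using copies of $\hat W_J$ and the coefficients of $\psi_y$ in place of those of $\psi_y'$. The total number $N$ of batches is a constant. Lemma 9 bounds the mean squared error of $\hat L$.

**An envelope with estimable filters.** Take $\kappa=8$, and let $K$ be the constant of Lemma 9. Set
$$c:=\frac1{2K+2},\qquad n:=\Big\lceil\frac{8(K+2)C_0^2}{c^2}\cdot\frac D{\ln D}\Big\rceil,\qquad\delta:=\frac{10(K+3)\ln D}n,$$
and let $B:=D^c$ and $\beta:=D^{-K-1}$. We take $D$ large, so that $n\le D$ and $B\ge\ln D$.

Let $\hat\tau$ be the average of $|Z|$ over a pilot batch. By Fact 11, $\tau\preceq2\hat\tau+\delta I$ with probability at least $1-\beta$. Condition on a pilot batch for which this holds. Let $P$ project onto the eigenvectors of $\hat\tau$ with eigenvalue at most $\delta$, and let $Q:=I-P$. Then $Q\tau Q\preceq3Q\hat\tau Q$ and $P\tau P\preceq3\delta P$. It follows that
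$$\tau\preceq\tau+(Q-P)\tau(Q-P)=2Q\tau Q+2P\tau P\preceq T:=6Q\hat\tau Q+2P\tau P.$$
So $T$ is an envelope with trace at most 8.

The matrices $T$, $\chi_s$ and $U:=2T+\delta I$ are block diagonal with respect to $Q$ and $P$. The $Q$-block of $\chi_s$ is known, and we use it as the $Q$-block of $\hat\chi_s$. For the $P$-block we use the matrix $X_s$ of Lemma 10, applied on the range of $P$ with $A_i:=2P|Z_i|P$ and $b:=(c/2)\ln D$.

We now check the four conditions of Lemma 9. Note that $S^2\delta=O(\ln^2D)$.

- Condition (i) follows from Fact 11, since $2\tau+\delta I\preceq U$.
- On the $Q$-block, $\hat\chi_s$ does not depend on the batch, so (iii) and (iv) are trivial. Condition (ii) holds because $g$ is bounded on $\mathbb R$ and
$$s^2\|\chi_sU\chi_s\|\le2\sup_uu^2g(u)^2+S^2\delta\,\sup_ug(u)^2.\tag{7}$$
- On the $P$-block, $U\preceq13\delta I$, so $s\|U^{1/2}P\|=O(\ln D)$. Also $e^b=D^{c/2}$ and $S^2\ge n$. The first two bounds of Lemma 10 therefore give (ii) and (iii) for large $D$.
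- By the choice of $n$, we have $nb^2/(2S^2)\ge(K+2)\ln D$. The last bound of Lemma 10 then gives (iv) on the $P$-block.

Thus $\mathbb E(\hat L-L(W_J))^2\le D^{1/2}/n+1/D$, which tends to zero. By (4) and Markov's inequality, $|\hat L-\operatorname{opt}(\mathcal D)|\le5\eta=\epsilon$ with probability tending to one, uniformly in $\mathcal D$. The estimator uses $(N+1)n=O(D/\ln D)$ examples. ∎

**Lemma 8 [an approximate matrix sign of bounded degree].** *Given $\eta>0$ and $\kappa\ge1$, there are an even entire function $g$ that is real on $\mathbb R$, a real polynomial $p$, and numbers $0<s_0\le1\le C_0$ and $C_g$, such that:*

*(a) $g(u)$ and $ug(u)$ are bounded on $\mathbb R$, $g(z)=O(|z|^{-2})$ in each horizontal strip, and $\int_{\mathbb R}|g(t-ib)|\,dt\le C_ge^b$ for all $b\ge0$;*

*(b) for every $D$, every $T\succeq0$ with $\operatorname{tr}T\le\kappa$, and every $G$ with $-T\preceq G\preceq T$, the matrix defined in (2) satisfies (3).*

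*Proof.* Let $\Phi(z):=\big(\sin(z/2)/(z/2)\big)^2$, so that $|\Phi(z)|\le e^{|\operatorname{Im}z|}\min\{1,4/|z|^2\}$. For $R>4$ define
$$g(z):=\frac{\Phi(z/R)-\Phi(z)}{N_R},$$
where $N_R>0$ is chosen so that $\int_0^\infty g(u)^2\,du/u=1$. This is possible because the numerator is $O(u^2)$ at zero and $O(u^{-2})$ at infinity. Part (a) follows from the bound on $\Phi$.

The numerator is at least $1/2$ on $[4,R]$, so $N_R\to\infty$ as $R\to\infty$. The function $f(t):=g(e^t)$ satisfies
$$\|f\|_{L^2}=1,\qquad\|f'\|_{L^2}\le\frac2{N_R}\Big(\int_0^\infty u\,\Phi'(u)^2\,du\Big)^{1/2},$$
and the last integral is finite. Fix $R$ so that $\|f'\|_{L^2}\le\eta/(4\kappa)$.

Both $G$ and $\chi_s$ vanish on the kernel of $T$, so we may work on its range. There $G=T^{1/2}VT^{1/2}$ with $\|V\|\le1$. Put $G_s:=\chi_sG\chi_s$, $H_s:=\chi_sT\chi_s$ and $c_g:=\sup_uu^2g(u)^2$. Then
$$-H_s\preceq G_s\preceq H_s,\qquad\|G_s\|_1\le\operatorname{tr}H_s,\qquad s^2\|H_s\|\le c_g.$$

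*Splitting into scales.* Let $\nu$ be the probability measure with density $|\hat f(\omega)|^2/(2\pi)$. By Plancherel's theorem, $\int|\omega|\,d\nu\le\|f'\|_{L^2}$, and for $x,x'>0$,
$$\int_0^\infty g(s\sqrt x)\,g(s\sqrt{x'})\,\frac{ds}s=\int(x/x')^{i\omega/2}\,d\nu(\omega).$$
Let $F(z):=T^zVT^{1-z}$, so that $F(1/2)=G$. In an eigenbasis of $T$, the last identity gives
$$\int_0^\infty G_s\,\frac{ds}s=\int F\Big(\frac{1+i\omega}2\Big)\,d\nu(\omega).$$
Hölder's inequality for Schatten norms gives $\|F(z)\|_1\le\kappa$ for $0\le\operatorname{Re}z\le1$. Cauchy's estimate then gives $\|F'(z)\|_1\le2\kappa$ on the line $\operatorname{Re}z=1/2$. Hence
$$\|G\|_1\le\int_0^\infty\|G_s\|_1\frac{ds}s+\kappa\int|\omega|\,d\nu\le\int_0^\infty\|G_s\|_1\frac{ds}s+\frac\eta4.$$

*Discarding extreme scales.* We have
$$\int_0^{s_0}\operatorname{tr}H_s\,\frac{ds}s\le\kappa\int_0^{s_0\sqrt\kappa}g(u)^2\frac{du}u,\qquad\int_S^\infty\operatorname{tr}H_s\,\frac{ds}s\le\frac{Dc_g}{2S^2}=\frac{c_g}{2C_0^2}.$$
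Choose $s_0$ and $C_0$ so that each bound is at most $\eta/4$.

*Approximating the sign at each scale.* For any $\theta>0$, Weierstrass' theorem gives a polynomial $p$ with $|p(t)|\le1$ and $|t|-tp(t)\le\theta$ on $[-c_g,c_g]$. Since $\int_{s_0}^S\chi_s^2\,ds/s\preceq I$, we get $\operatorname{sgn}_T(G)\in\mathcal W$.

Each eigenvalue $\mu$ of $G_s$ satisfies $|\mu|-\mu\,p(s^2\mu)\le\min\{2|\mu|,\theta/s^2\}$. By Weyl's monotonicity theorem, the ordered eigenvalues of $G_s$ and of $-G_s$ are at most those of $H_s$. Summing over the eigenvalues $x$ of $T$, we obtain
$$\|G_s\|_1-\operatorname{tr}\big[G_s\,p(s^2G_s)\big]\le2\sum_x\min\{2x\,g(s\sqrt x)^2,\ \theta/s^2\}.$$
The integral of the right side against $ds/s$ is at most
$$2\kappa\int_0^\infty\min\{2g(u)^2,\ \theta/u^2\}\,\frac{du}u.$$
By dominated convergence this is at most $\eta/4$ for small $\theta$. Since $\langle\operatorname{sgn}_T(G),G\rangle=\int_{s_0}^S\operatorname{tr}[G_s\,p(s^2G_s)]\,ds/s$, adding the four errors proves (3). ∎

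**Lemma 9 [error of the estimated formula].** *There is a constant $K\ge1$, depending only on $\epsilon$ and $\kappa$, with the following property. Let $D\ge8$, $n\le D$, $\ln D\le B\le D$ and $\beta>0$. Let $U$ be a fixed positive definite matrix. Suppose that, for all $s\in[s_0,S]$:*

*(i) a batch satisfies $\frac1n\sum_i|Z_i|\preceq U$ with probability at least $1-\beta$;*

*(ii) $\|\hat\chi_s\|$, $s\|U^{1/2}\hat\chi_s\|$ and $s\|\hat\chi_sU^{1/2}\|$ are always at most $B$;*

*(iii) replacing one example changes $\hat\chi_s$ by a matrix $\Delta$ for which $s\|U^{1/2}\Delta\|_1$ and $s\|\Delta U^{1/2}\|_1$ are at most $Bs^2/n$;*

*(iv) $\|\mathbb E\hat\chi_s-\chi_s\|\le\beta$.*

*Then $\mathbb E(\hat L-L(W_J))^2\le B^K/n+\beta D^K$.*

*Proof.* Write $\lesssim$ for an inequality that holds up to a constant power of $B$. This absorbs constants, because $B\ge2$. It also absorbs $\int_{s_0}^Sds/s=O(\ln D)$. Each induction below has a constant number of steps. Call the sample *good* if all $N$ batches satisfy the inequality in (i).

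*Size on a good sample.* We claim that $\|\hat W_j\|\lesssim1$. If this holds for $j$, then $|a_i|\lesssim1$ in (5). Since $-|Z_i|\preceq Z_i\preceq|Z_i|$, goodness gives $\|U^{-1/2}\hat G_jU^{-1/2}\|\lesssim1$. Each block in (6) factors as
$$s^2\hat\chi_s\hat G_j\hat\chi_s=(s\hat\chi_sU^{1/2})\,(U^{-1/2}\hat G_jU^{-1/2})\,(sU^{1/2}\hat\chi_s).\tag{8}$$
By (ii) its norm is $\lesssim1$, and the claim follows for $j+1$.

*Sensitivity on good samples.* Define $\|X\|_U:=\|U^{1/2}XU^{1/2}\|_1$. Every batch of a good sample satisfies
$$\frac1n\sum_i|\langle X,Z_i\rangle|\le\|X\|_U\qquad\text{for all real }X.\tag{9}$$
Indeed, by the singular value decomposition it suffices to take $X=vw^{\mathsf T}$ with $v^{\mathsf T}Uv=w^{\mathsf T}Uw=1$. In that case (9) follows by averaging $2|w^{\mathsf T}Z_iv|\le v^{\mathsf T}|Z_i|v+w^{\mathsf T}|Z_i|w$.

Take two good samples that differ in one example, and let $\Delta$ denote the change in a quantity between them. We show by induction that $\|\Delta\hat W_j\|_U\lesssim1/n$ for every copy of $\hat W_j$. This is trivial for $j=0$. Assume it for $j$.

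First, $\|\Delta\hat G_j\|_1\lesssim1/n$. If the changed example lies in the batch displayed in (5), then only one summand changes. If it lies in some $\hat W_j^{(l)}$, then $|\Delta a_i|\lesssim|\langle\Delta\hat W_j^{(l)},Z_i\rangle|$, and (9) applies.

Next, let $Y$ be one of the products under the integral in (6). Then
$$U^{1/2}YU^{1/2}=s^{-2}\,(sU^{1/2}\hat\chi_s)\,(\text{product of }k\text{ blocks})\,(s\hat\chi_sU^{1/2}).$$
Each of the $k+2$ matrix factors has spectral norm $\lesssim1$, and at most one of them changes. Its change has nuclear norm $\lesssim s^2/n$, as follows.

- For an outer factor, this is (iii).
- For a block in which a filter changes, it follows from (iii) and (8).
- For a block in which $\hat G_j$ changes, the change is at most $s^2B^2\|\Delta\hat G_j\|_1$.

The factor $s^2$ cancels against $s^{-2}$, so $\|\Delta Y\|_U\lesssim1/n$ uniformly in $s$. Integrating completes the induction. The argument used for $\hat G_j$ then gives $|\Delta\hat L|\lesssim1/n$.

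*Variance.* On any sample, good or not, we have $\|\hat\chi_s\|\le D$, $s^2\le C_0^2D$ and $\|\hat G_j\|\le\max_i|a_i|$. By induction, every quantity in (5) and (6), and $\hat L$ itself, is bounded by $D^{O(1)}$. A sample and its copy with one example redrawn are both good with probability at least $1-2N\beta$. The Efron–Stein inequality over the $Nn$ examples gives
$$\operatorname{Var}\hat L\le Nn\big(B^{O(1)}n^{-2}+2N\beta D^{O(1)}\big)\le B^{O(1)}/n+\beta D^{O(1)}.$$

*Bias.* All the copies in (5) and (6) are independent. So $\mathbb E\hat L$ is obtained from the same recursion by replacing batch averages with expectations and $\hat\chi_s$ with $\mathbb E\hat\chi_s$. With $\chi_s$ in place of $\mathbb E\hat\chi_s$, that recursion gives exactly $L(W_J)$.

Make this last replacement one occurrence at a time. The recursion is affine in each occurrence, and all other factors obey the crude bounds above. By (iv), each replacement changes the result by at most $\beta D^{O(1)}$. The bias is therefore at most $\beta D^{O(1)}$. It is also at most $D^{O(1)}$, so its square is at most $\beta D^{O(1)}$. ∎

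**Lemma 10 [estimating a filter].** *Let $g$ be as in Lemma 8, and let $1\le b\le S$. Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite matrices with trace at most 2 and mean $\Lambda$. There are real matrices $X_s$, for $0<s\le S$, computed from the $A_i$, such that*
$$\|X_s\|\le C_ge^b,\qquad\|\Delta X_s\|_1\le4C_ge^b\frac{s^2}{S^2},\qquad\|\mathbb EX_s-g(s\Lambda^{1/2})\|\le C_g\exp\Big(b-\frac{nb^2}{2S^2}\Big).$$
*Here $\Delta X_s$ is the change caused by replacing one $A_i$.*

*Proof.* Apply Cauchy's formula on the strip $|\operatorname{Im}z|\le b$, and use that $g$ is even. For real $u$ this gives
$$g(u)=\frac1{\pi i}\int_{\operatorname{Im}z=-b}\frac{z\,g(z)}{z^2-u^2}\,dz=\frac1\pi\int_{\mathbb R}g(t-ib)\,\frac w{w^2+u^2}\,dt,\qquad w:=b+it.$$
Put $h:=b/S^2$. We have $|1+hw|\ge1+hb$, and $|1-x/w|\le1$ for $0\le x\le2b$. So for $u^2\le2S^2$, summing a geometric series gives
$$\frac w{w^2+u^2}=\sum_{k\ge0}\frac h{(1+hw)^{k+1}}\Big(1-\frac{hu^2}w\Big)^k.$$
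The absolute values of the coefficients sum to at most $1/b\le1$. Those with $k>n$ sum to at most $(1+hb)^{-n}\le\exp(-nb^2/(2S^2))$. Define
$$X_s:=\operatorname{Re}\ \frac1\pi\int_{\mathbb R}g(t-ib)\sum_{k=0}^n\frac h{(1+hw)^{k+1}}\prod_{l=1}^k\Big(I-\frac{hs^2}wA_l\Big)\,dt.$$
The real part is taken entrywise, which increases neither the spectral nor the nuclear norm.

The eigenvalues of $hs^2A_l$ lie in $[0,2b]$, so every factor in the product is a contraction. With Lemma 8(a), this gives the first bound. Replacing $A_l$ changes one factor by at most $4hs^2/b=4s^2/S^2$ in nuclear norm, which gives the second.

By independence, the $k$-th product has mean $(I-hs^2\Lambda/w)^k$, which is again a contraction. So $\mathbb EX_s$ differs from $g(s\Lambda^{1/2})$ only by the terms with $k>n$. This gives the third bound. ∎

**Fact 11 [comparing empirical and true second moments].** *Let $\hat\tau$ be the average of $|Z|$ over $n$ examples, and let $\delta>0$. With probability at least $1-2De^{-n\delta/10}$, both $\hat\tau\preceq2\tau+\delta I$ and $\tau\preceq2\hat\tau+\delta I$.*

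*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). It states that independent, centered, symmetric $D\times D$ matrices with $\|Y_i\|\le\rho$ and $\|\sum_i\mathbb EY_i^2\|\le v$ satisfy
$$\mathbf P\Big[\Big\|\sum_iY_i\Big\|\ge t\Big]\le2D\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big).$$
Take $Y_i=(\tau+\delta I)^{-1/2}(|Z_i|-\tau)(\tau+\delta I)^{-1/2}$, with $\rho=1/\delta$, $v=n/\delta$ and $t=n/2$. With the stated probability we get $\pm(\hat\tau-\tau)\preceq(\tau+\delta I)/2$, which implies both inequalities. ∎

### A.3 Proof of Lemma 3

We use the following theorem of Valiant and Valiant (2011, 2017). There is an absolute constant $\xi_0>0$ such that estimating the total variation distance between two unknown distributions on $D$ points, within $\xi_0$ and with probability $2/3$, from $m$ draws of each, requires $m=\Omega(D/\ln D)$.

Let $Z_{ij}:=(e_ie_i^{\mathsf T}-e_je_j^{\mathsf T})/2$, and draw $i$ and $j$ from the two distributions. Then $\|\mathbb EZ_{ij}\|_1$ is their total variation distance. Apply (1) with $\xi=\xi_0/2$. An $\epsilon$-accurate algorithm with $\epsilon\le\xi|a|\gamma$ then estimates this distance within $\xi_0$. ∎

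### A.4 Proof of Lemma 4

Convolutions of $\ell$ with smooth, compactly supported probability densities converge to $\ell$ as the support shrinks to zero. Since $\ell$ is not convex, one such convolution $\bar\ell(t)=\mathbb E\,\ell(t+\zeta)$ is not convex. So $\bar\ell''<0$ on some interval $[y_0-\gamma,y_0+\gamma]$ with $0<\gamma\le1$. The function
$$\Psi(t):=\tfrac12\big(\bar\ell(y_0+\gamma t)+\bar\ell(y_0-\gamma t)\big)-\bar\ell(y_0)$$
is then even and strictly decreasing on $[0,1]$.

We use examples $(\gamma Z_{ij},\,y_0+\zeta)$, with $Z_{ij}$ as in Section A.3 and $\zeta$ independent of $(i,j)$. If $(i,j)$ and $(j,i)$ have the same law, then
$$\operatorname{err}(W,\mathcal D)=\mathbb E\,\Psi\big((W_{ii}-W_{jj})/2\big).$$

**Two families with different optima.** Under $\mathcal D_0$, let $(i,j)$ be uniform on $\{1,\dots,D\}^2$. For any $W$, with probability at least $1/2$ the entries $W_{ii}$ and $W_{jj}$ are both negative or both non-negative. In that case they differ by at most one. Hence $\operatorname{opt}(\mathcal D_0)\ge(\Psi(1/2)+\Psi(1))/2$.

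For non-constant $\sigma\in\{\pm1\}^D$, let $\mathcal D_\sigma$ make $(i,j)$ uniform on the ordered pairs with $\sigma_i\ne\sigma_j$. Taking $W=\operatorname{diag}(\sigma)$ shows that $\operatorname{opt}(\mathcal D_\sigma)=\Psi(1)$. For constant $\sigma$, put $\mathcal D_\sigma:=\mathcal D_0$.

Call $\sigma$ *balanced* if each sign occurs at least $D/4$ times. The matrix $2I/D$ is an envelope of $\mathcal D_0$ and of every $\mathcal D_\sigma$ with $\sigma$ balanced. A uniform $\sigma$ is balanced with probability at least $1-4/D$.

**The samples look alike.** View $m$ sampled pairs as the edges of a multigraph. Fix a sequence of pairs that forms a forest. A uniform $\sigma$ separates the endpoints of all its edges with probability $2^{-m}$, and any $\sigma$ separates at most $D^2/2$ ordered pairs. Under the uniform mixture over $\sigma$, this sequence therefore has probability at least $2^{-m}(2/D^2)^m=D^{-2m}$. That is its probability under $\mathcal D_0$.

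So the total variation distance between the two sample laws is at most the probability under $\mathcal D_0$ of a cycle, counting loops and repeated edges as cycles. For $m\le D/20$, a union bound over the cycle length $k$ bounds this by
$$\sum_{k\ge1}m^kD^k\,(2/D^2)^k\le1/9.$$
Conditioning on balanced $\sigma$ adds at most $4/D$. An $\epsilon$-accurate algorithm with $\epsilon<(\Psi(1/2)-\Psi(1))/4$ would force the distance to be at least $1/3$. For large $D$ this is a contradiction. ∎

### A.5 Proof of Lemma 6

Use the estimator of Section A.2 with the given envelope $T$ and the exact filters $\hat\chi_s:=\chi_s$. With $K$ from Lemma 9, take
$$c:=\frac1{2K+2},\qquad n:=\lceil D^{1-c}\rceil,\qquad\delta:=\frac{10(K+3)\ln D}n,$$
and let $U:=2T+\delta I$, $B:=D^c$ and $\beta:=D^{-K-1}$.

Condition (i) follows from Fact 11, and conditions (iii) and (iv) are trivial. Since $S^2\delta=O(D^c\ln D)$, inequality (7) gives (ii) for large $D$. Lemma 9 bounds the mean squared error by $D^{cK+c-1}+D^{-1}=D^{-1/2}+D^{-1}$. The result follows from (4) and Markov's inequality, using $Nn=O(D^{1-c})$ examples. ∎

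### A.6 Proof of Lemma 7

We use the standard moment-matching method. Choose an integer $k\ge1$ with $k/(k+1)>1-c$. The function $|t|$ is not a polynomial on $[-1,1]$. So some finite signed measure on that interval annihilates all polynomials of degree at most $k$ but not $|t|$. Normalizing its positive and negative parts gives probability measures $\nu_0$ and $\nu_1$ with the same first $k$ moments. Their means of $|t|$ differ by some amount $6\xi>0$. Choose $\gamma$ for this $\xi$ as in (1), and let $\epsilon:=\xi|a|\gamma$.

Draw $\theta_1,\dots,\theta_D$ independently from one of the two measures. Let $Z=\sigma e_ie_i^{\mathsf T}$, where $i$ is uniform and $\sigma$ is a sign with conditional mean $\theta_i$. The law of $(\gamma Z,y_0)$ has envelope $I/D$. Moreover $\|\mathbb EZ\|_1=\frac1D\sum_i|\theta_i|$, which concentrates around the corresponding mean of $|t|$. By (1), an $\epsilon$-accurate algorithm estimates this norm within $2\xi$. It therefore identifies the measure with probability at least $2/3-o(1)$.

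On the other hand, condition on the sampled indices. If none occurs more than $k$ times, the law of the signs depends only on the first $k$ moments, so it is the same in both cases. Some index occurs more than $k$ times with probability at most $m^{k+1}/D^k$. This tends to zero when $m\le D^{1-c}$, so no test succeeds under both measures with probability above $1/2+o(1)$. ∎
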